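# MEASUREMENT BOUNDS FOR BOMP AND FOR THE CONDITION ON BLOCK RIC AND ROC WITH UNEQUAL BLOCK LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ge proved that block orthogonal matching pursuit (BOMP) recovers all block $K$-sparse signals if $\delta_K+\sqrt K\theta_{K,1}<1$, for blocks of arbitrary lengths. We ask how many measurements this condition costs, and how many can be saved by giving it up. Let $K\to\infty$, and let every block length be much larger than the logarithm of the number of blocks. We determine, up to a factor $1+o(1)$, the least number $M_0$ of rows of a matrix satisfying the condition. We also determine the least number $M_1$ of rows with which BOMP can succeed, among matrices whose block restricted isometry constant of order $K+1$ tends to zero after each block is orthonormalized. Both numbers are of the order of the sum of the $K^2$ largest block lengths. They agree for equal lengths, and the supremum of $M_0/M_1$ is exactly $(1-\frac12e^{-3/2})^{-2}=1.2669\ldots$. The lower bounds are nonasymptotic and hold for all block lengths.

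## 1. Introduction.

In compressed sensing, a structured signal $x\in\mathbb R^n$ is reconstructed from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ should have as few rows as possible. In the block sparse model, $x$ is cut into blocks $x[1],\dots,x[l]$ of lengths
$$d_1\ge d_2\ge\dots\ge d_l,$$
and $\Phi$ into the corresponding column blocks $\Phi[i]$. The signal is block $K$-sparse if at most $K$ of its blocks are nonzero. We assume $2\le K<l$.

A prime denotes the transpose, and $\|\cdot\|$ is the Euclidean or the operator norm. The sum and the maximum of the numbers $\|x[i]\|$ are $\|x\|_{2,1}$ and $\|x\|_{2,\infty}$. For a set $T$ of block indices, $\Phi_T$ is the corresponding submatrix, $\Phi_T^\dagger$ is its pseudo-inverse, and $P_T$ is the orthogonal projection onto its range. The block restricted isometry constant (RIC) and restricted orthogonality constant (ROC) are
$$\delta_K=\max_{|T|\le K}\|\Phi_T'\Phi_T-I\|,\qquad \theta_{K_1,K_2}=\max_{|S|\le K_1,\ |T|\le K_2,\ S\cap T=\emptyset}\|\Phi_S'\Phi_T\|.$$
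In particular, $\theta_{K,1}\le\delta_{K+1}$.

### 1.1. Block orthogonal matching pursuit.

The BOMP algorithm [6, 12] starts from $\Lambda=\emptyset$ and $r=y$. While $r\ne0$, it adds to $\Lambda$ an index maximizing $\|\Phi[i]'r\|$ and sets $r=(I-P_\Lambda)y$. Its output is the least squares solution on $\Lambda$. We say that *BOMP succeeds on* $\Phi$ if, with some fixed rule for ties, it returns every block $K$-sparse $x$ from $\Phi x$ within $K$ iterations.

Success is guaranteed by small block coherence [6], and by $\delta_{K+1}<1/\sqrt{K+1}$ [16]. Chen and Ge [5] introduced the block ROC and proved that
$$\delta_K+\sqrt K\,\theta_{K,1}<1\tag{1}$$
is sufficient for arbitrary block lengths. For the multi-matching variant BOMMP, which selects $N$ indices at a time, their condition is
$$\delta_L+\sqrt{K/N}\,\theta_{L,N}<1,\qquad L=KN-N+1.\tag{2}$$
They also showed, with blocks of a common length, that the constant $1$ in (1) cannot be increased.

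This sharpness does not tell us whether (1) wastes measurements. For equal lengths, the Welch bound [15] and its block version [3] limit the dimensions in which (1) can hold. Unequal lengths lead to a different optimization problem, which we solve here.

### 1.2. Main results.

Consider the kernels $\kappa_0(s,t)=\min(s,t)$ and $\kappa_1(s,t)=\sqrt{st}$. For either kernel $\kappa$, put
$$E(p)=\sum_ip_i^2d_i+\frac1{K^2}\sum_{i,j}p_ip_j\kappa(d_i,d_j),\qquad M=\max_{p\in[0,\infty)^l}\Big\{2\sum_ip_id_i-E(p)\Big\}.\tag{3}$$
Call the two values $M_0$ and $M_1$. Lemma 2.2 gives the water-filling formula
$$M_1=\min_{\lambda\ge0}\Big\{K^2\lambda^2+\sum_i(\sqrt{d_i}-\lambda)_+^2\Big\}\tag{4}$$
and the estimates
$$\tfrac12D\le M_1\le M_0\le D,\qquad D=\sum_{i\le\min(l,K^2)}d_i.\tag{5}$$

We prove the following.

* Every matrix satisfying (2) has $m\ge M_0/(1+4N/K)$. The case $N=1$ is (1).
* If BOMP succeeds on $\Phi$, then $m\ge(1-9\delta_{K+1})M_0$.
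* If BOMP succeeds on $\Phi$, then $m\ge(1-14\sqrt\delta)M_1$, where $\delta$ is the block RIC of order $K+1$ after each block has been orthonormalized.
* Suppose that $K\to\infty$ and $d_l/\log l\to\infty$. Then (1) can be satisfied with $(1+o(1))M_0$ rows. Moreover, BOMP succeeds on a matrix with $(1+o(1))M_1$ rows, obtained by rescaling the blocks of a matrix with $\delta_{K+1}=o(1)$.
* The supremum of $M_0/M_1$ is $\rho=(1-\frac12e^{-3/2})^{-2}$.

Thus, for long blocks and large $K$, condition (1) is optimal in the number of rows among matrices with $\delta_{K+1}=o(1)$. Changing the bases inside the blocks of such matrices can save up to a fraction $1-1/\rho\approx21\%$ of the rows, and no more.

Section 2 contains three lemmas, and Section 3 the lower bounds. Section 4 gives the constructions and determines $\rho$. Section 5 compares the results with earlier work.

## 2. The main lemmas.

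The first lemma is the block form of Tropp's exact recovery criterion [13]; see also [6].

**Lemma 2.1.** *If BOMP succeeds on $\Phi$, then for all $|T|=K$ and $j\notin T$, the matrix $\Phi_T$ is injective and*
$$\|\Phi_T^\dagger\Phi[j]u\|_{2,1}\le1\quad\text{for all unit vectors }u.\tag{6}$$
*Conversely, BOMP succeeds if, for all $|T|\le K$ and $j\notin T$, the matrix $\Phi_T$ is injective and (6) is strict.*

*Proof.* The output depends only on $y$, so success makes $\Phi_T$ injective. If the block support of $x$ is exactly $T$, all $K$ selections must lie in $T$. The first selection and continuity give
$$\|\Phi[j]'y\|\le\|\Phi_T'y\|_{2,\infty}\quad\text{for all $y$ in the range of }\Phi_T.$$
Substitute $y=(\Phi_T^\dagger)'z$. By duality, this inequality is equivalent to (6).

For the converse, let $T$ be the block support of $x$. The displayed inequality is now strict for $y\neq0$. By induction, the residual stays in the range of $\Phi_T$ and is orthogonal to the selected blocks. Each iteration therefore selects a new index of $T$, until the residual vanishes. □

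Write $\kappa(s,t)=\langle f_s,f_t\rangle$, where $f_s=\mathbf 1_{[0,s]}\in L^2(0,\infty)$ for $\kappa_0$ and $f_s=\sqrt s\in\mathbb R$ for $\kappa_1$. In both cases $\|f_s\|^2=s$.

**Lemma 2.2.** *Let $p$ be the maximizer in (3), and let $g=K^{-2}\sum_jp_jf_{d_j}$. Then*
$$p_i=\big(1-\langle g,f_{d_i}\rangle/d_i\big)_+\le1,\qquad M=\sum_ip_id_i=E(p).\tag{7}$$
*Moreover, $g$ attains the minimum in*
$$M=\min_{g\ge0}\Big\{K^2\|g\|^2+\sum_i\frac{(d_i-\langle g,f_{d_i}\rangle)_+^2}{d_i}\Big\},\tag{8}$$
*and (4) and (5) hold.*

*Proof.* The formula for $p_i$ is the first order condition. The formulas for $M$ follow by optimizing over multiples of $p$. For arbitrary $p\ge0$ and $g$,
$$K^{-2}\Big\|\sum_ip_if_{d_i}\Big\|^2\ge2\sum_ip_i\langle g,f_{d_i}\rangle-K^2\|g\|^2,$$
$$2p_i(d_i-\langle g,f_{d_i}\rangle)-p_i^2d_i\le(d_i-\langle g,f_{d_i}\rangle)_+^2/d_i.$$
Both are equalities for the pair in the statement. This proves (8), of which (4) is a special case.

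For (5), take $p_i=1$ for $i\le K^2$ and $p_i=0$ otherwise. By the Cauchy–Schwarz inequality, $E(p)\le2D$ for $\kappa_1$. Testing (3) with $p/2$ gives $M_1\ge D/2$. Next, $\kappa_0\le\kappa_1$ gives $M_1\le M_0$. Finally, test (8) with $g=\mathbf 1_{[0,s]}$, where $s=d_{K^2}$, or $s=0$ if $l<K^2$. This gives $M_0\le K^2s+\sum_i(d_i-s)_+=D$. □

The last lemma supplies projections whose blocks have prescribed Frobenius norms. Its proof uses the classical leave-out method for the weighted sample covariance matrices of [10].

**Lemma 2.3.** *Let $p_1,\dots,p_h\in(0,1)$, let $\mu_1,\dots,\mu_h\ge0$ be not all zero, and let $n_c=\mu_c\nu+o(\nu)$ be nonnegative integers, where $\nu\to\infty$. Put $v_c=\mu_cp_c(1-p_c)$ and $V=\sum_cv_c$. There are orthogonal projections $\Pi=(\Pi_{bc})$ on $\bigoplus_c\mathbb R^{n_c}$ such that*
$$\operatorname{tr}\Pi_{cc}=\mu_cp_c\nu+o(\nu),\qquad\|\Pi_{bc}-\mathbf 1_{b=c}\,p_cI\|_F^2=\frac{v_bv_c}V\,\nu+o(\nu).$$

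*Proof.* In this proof, $n=\sum n_c$ and $k=\lfloor\sum n_cp_c\rfloor$, so $k/n$ has a limit in $(0,1)$. For a coordinate $i$ in the $c$-th summand, put $q_i=p_c$ and $t_i=q_i/(1-q_i)$. Take independent vectors $x_i\sim\mathcal N(0,I_k/k)$, and let
$$Z=\sum_it_ix_ix_i',\qquad\pi_{ij}=\sqrt{t_it_j}\,x_i'Z^{-1}x_j.$$
Then $\Pi=(\pi_{ij})$ is the projection onto the row space of $[\sqrt{t_1}x_1,\dots,\sqrt{t_n}x_n]$.

For $i\ne j$, let $Y=[\sqrt{t_i}x_i,\sqrt{t_j}x_j]$ and $Z_{ij}=Z-YY'$. By the Woodbury identity, the principal submatrix of $\Pi$ on $\{i,j\}$ is
$$I-(I+Y'Z_{ij}^{-1}Y)^{-1}.\tag{9}$$

The least singular value of a standard Gaussian $k\times(n-2)$ matrix is at least $\sqrt{n-2}-\sqrt k-t$, except with probability at most $2e^{-ct^2}$ [14]. Hence all the norms $\|Z_{ij}^{-1}\|$ and $\|Z^{-1}\|$ are at most a constant $C$, outside an event of exponentially small probability. In that case the traces of $Z_{ij}^{-1}$ and $Z_{ij}^{-2}$ differ from those of $Z^{-1}$ and $Z^{-2}$ by $O(1)$, since $Z_{ij}^{-1}-Z^{-1}$ has rank at most two.

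Put $\gamma=k^{-1}\operatorname{tr}Z^{-1}$, and apply the Hanson–Wright inequality [14] conditionally on $Z_{ij}$. Except with probability $O(e^{-c\sqrt n})$, we obtain, for all pairs,
$$Y'Z_{ij}^{-1}Y=\gamma\operatorname{diag}(t_i,t_j)+O(n^{-1/4}).$$
On this event, (9) gives $\pi_{ii}=t_i\gamma/(1+t_i\gamma)+o(1)$. The identity $\operatorname{tr}\Pi=k$ then forces $\gamma=1+o(1)$. Thus, uniformly,
$$\pi_{ii}=q_i+o(1),\qquad\pi_{ij}^2=(1+o(1))\,q_i(1-q_i)q_j(1-q_j)\,(x_i'Z_{ij}^{-1}x_j)^2.$$

Given $Z_{ij}$, the last square has mean $k^{-2}\operatorname{tr}Z_{ij}^{-2}$, and it has bounded moments if $\|Z_{ij}^{-1}\|\le C$. Since also $|\pi_{ij}|\le1$, the exceptional event is negligible, and
$$\mathbb E\pi_{ij}^2=q_i(1-q_i)q_j(1-q_j)\,\zeta+o(1/n),$$
where $\zeta=O(1/n)$ does not depend on $i,j$. From $\Pi^2=\Pi$ we have $\sum_{i\ne j}\pi_{ij}^2=\sum_i\pi_{ii}(1-\pi_{ii})$, so $\zeta=(1+o(1))/(V\nu)$. This proves both formulas in expectation.

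Resampling one $x_i$ changes $\Pi$ by a matrix of rank at most two and norm at most one. Each quantity in the statement therefore changes by $O(1)$. By the Efron–Stein inequality its variance is $O(n)$, and Chebyshev's inequality finishes the proof. □

## 3. Lower bounds on the number of measurements.

As in [1, 15], the bounds rest on the inequality
$$\operatorname{rank}B\ge(\operatorname{tr}B)^2/\|B\|_F^2,\tag{10}$$
which holds for every nonzero real square matrix. Let $p$ be the maximizer in (3) for the kernel under consideration. For a block matrix $B$, we write $\widehat B[i,j]=\sqrt{p_ip_j}\,B[i,j]$.

### 3.1. Matrices satisfying the conditions on block RIC and ROC.

**Theorem 3.1.** *If $\Phi$ satisfies (2) for some $N\ge1$, then $m\ge M_0/(1+4N/K)$.*

*Proof.* Let $U[i]=\Phi[i](\Phi[i]'\Phi[i])^{-1/2}$ and $G=U'U$. By (2),
$$\theta_{L,1}(U)\le\frac{\theta_{L,N}(\Phi)}{1-\delta_L(\Phi)}<\sqrt{N/K}.$$
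For each $j$, let $T_j$ consist of the $L$ indices $i\ne j$ with the largest $\|G[i,j]\|_F$, or of all $i\neq j$ if there are fewer. Then
$$\sum_{i\in T_j}\|G[i,j]\|_F^2\le Nd_j/K.$$
Since $L\ge N(K-1)$, a pair $i\ne j$ with $i\notin T_j$ and $j\notin T_i$ satisfies
$$\|G[i,j]\|_F^2\le\frac{\min(d_i,d_j)}{K(K-1)}.$$
Because $p_i\le1$, the remaining off-diagonal pairs contribute at most $(2N/K)\sum_jp_jd_j$ to $\|\widehat G\|_F^2$. By (7),
$$\operatorname{tr}\widehat G=M_0,\qquad\|\widehat G\|_F^2\le\Big(\frac K{K-1}+\frac{2N}K\Big)M_0\le\Big(1+\frac{4N}K\Big)M_0.$$
Now apply (10). □

### 3.2. Matrices on which BOMP succeeds.

We first show that no other recovery condition can do better than (1) on matrices with small block RIC.

**Theorem 3.2.** *If BOMP succeeds on $\Phi$, then $m\ge(1-9\delta_{K+1})M_0$.*

*Proof.* We may assume $\delta=\delta_{K+1}\le1/9$. Fix a column $\phi$ of $\Phi[j]$. Arrange the numbers $\|\Phi[i]'\phi\|$, $i\ne j$, as $t_1\ge\dots\ge t_{l-1}$.

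For $|T|=K$ with $j\notin T$, put $v=\Phi_T'\phi$ and $z=\Phi_T^\dagger\phi$. Then $v=\Phi_T'\Phi_Tz$, so (6) gives
$$\|v\|_{2,1}\le\|z\|_{2,1}+\sqrt K\,\delta\|z\|\le1+\frac{\delta\sqrt K}{1-\delta}\|v\|.$$
Taking for $T$ the indices in positions $k+1,\dots,k+K$, we obtain
$$t_{k+K}\le\frac1K+\frac\delta{1-\delta}\,t_k.$$
Let $\tau=\frac{1-\delta}{(1-2\delta)K}$ be the fixed point of this recursion. Then $(t_{k+K}-\tau)_+\le\frac13(t_k-\tau)_+$. Also $\sum_{k\le K}t_k^2\le\theta_{K,1}^2\le\delta^2$. Hence
$$\sum_k(t_k-\tau)_+^2\le\tfrac98\delta^2.$$

Let $G=\Phi'\Phi$. Applying the last bound to every column of $\Phi[j]$ gives numbers $\varepsilon_{ij}\ge0$ with
$$\|G[i,j]\|_F\le\tau\sqrt{d_j}+\varepsilon_{ij}\quad(i\ne j),\qquad\sum_{i\ne j}\varepsilon_{ij}^2\le\tfrac98\delta^2d_j.$$
By symmetry, $\|G[i,j]\|_F\le\tau\sqrt{\min(d_i,d_j)}+\max(\varepsilon_{ij},\varepsilon_{ji})$. On the diagonal, $\|G[j,j]\|_F\le(1+\delta)\sqrt{d_j}\le K\tau\sqrt{d_j}$. The triangle inequality and (7) yield
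$$\|\widehat G\|_F\le(K\tau+\tfrac32\delta)\sqrt{M_0}\le(1+\tfrac72\delta)\sqrt{M_0}.$$
Since $\operatorname{tr}\widehat G\ge(1-\delta)M_0$, the theorem follows from (10). □

The selection rule of BOMP depends on the basis chosen in each block. The next theorem allows arbitrary bases, however badly scaled or conditioned.

**Theorem 3.3.** *Let $\Phi[i]=U[i]B_i$, where $U[i]$ has orthonormal columns and $B_i$ is invertible. If BOMP succeeds on $\Phi$, then*
$$m\ge\big(1-14\sqrt{\delta_{K+1}(U)}\big)M_1.$$

*Proof.* It suffices to prove the bound with any $\delta\ge\delta_{K+1}(U)$ such that $0<\sqrt\delta\le1/14$. Orthogonal changes of basis inside the blocks affect neither the block RIC nor the success of BOMP. So we may assume that each $B_i$ is positive and diagonal.

Let $G=U'U$. Fix $j$ and a column $q$ of that block. Let $v_i$ be the $q$-th column of $G[i,j]$ for $i\neq j$, and set
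$$\sigma=(B_j)_{qq},\qquad\tau=\frac1{(1-\sqrt\delta)K},\qquad\mathcal E_i=\{z:\|\sigma B_i^{-1}z\|\le\tau\}.$$
Call $i$ *bad* if $\operatorname{dist}(v_i,\mathcal E_i)>4\sqrt\delta\,\|v_i\|$.

We claim that, for every $t>0$, fewer than $K$ bad indices satisfy $t<\|v_i\|\le2t$. Suppose that $T$ consists of $K$ such indices, and let $z=(U_T'U_T)^{-1}v_T$. By (6), $\sum_{i\in T}\|\sigma B_i^{-1}z[i]\|\le1$. So $z[i]\in\mathcal E_i$ for at least $\sqrt\delta K$ indices, and
$$16\delta^{3/2}Kt^2<\|z-v_T\|^2\le4\delta^2\|v_T\|^2\le16\delta^2Kt^2.$$
This contradiction proves the claim.

The $K$ largest numbers $\|v_i\|^2$ have sum at most $\delta^2$, and each of the others is at most $\delta^2/K$. Summing over dyadic ranges gives $\sum_{i\text{ bad}}\|v_i\|^2\le3\delta^2$.

Replace every $v_i$ by its nearest point in $\mathcal E_i$, for all $j$ and $q$. This gives a decomposition $G=X+Y$ with $X[j,j]=I$ and
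$$\|B_i^{-1}X[i,j]B_j\|_F^2\le\tau^2d_j\quad(i\ne j),\qquad\|\widehat Y\|_F^2\le16\delta\|\widehat G\|_F^2+3\delta^2M_1.$$
The matrices $B_i$ cancel in the trace of a product, so
$$\operatorname{tr}(X[i,j]X[j,i])=\operatorname{tr}\big(B_i^{-1}X[i,j]B_j\cdot B_j^{-1}X[j,i]B_i\big)\le\tau^2\sqrt{d_id_j}.$$
Therefore $\operatorname{tr}\widehat X^2\le(K\tau)^2M_1$.

We have $\operatorname{tr}\widehat G=M_1$. If $\|\widehat G\|_F^2\le M_1$, then (10) gives $m\ge M_1$. Otherwise $\|\widehat Y\|_F\le5\sqrt\delta\|\widehat G\|_F$, and
$$\operatorname{tr}\widehat X^2=\operatorname{tr}(\widehat G-\widehat Y)^2\ge(1-10\sqrt\delta-25\delta)\|\widehat G\|_F^2\ge(1-12\sqrt\delta)\|\widehat G\|_F^2.$$
Now (10) gives $m\ge(1-\sqrt\delta)^2(1-12\sqrt\delta)M_1\ge(1-14\sqrt\delta)M_1$. □

Our last lower bound remains useful when the block RIC is not small. Define
$$\beta=\min\frac{\|(I-P_T)\Phi[j]u\|^2}{\|\Phi[j]\|^2},$$
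where the minimum is over $|T|<K$, $j\notin T$ and unit vectors $u$.

**Theorem 3.4.** *If BOMP succeeds on $\Phi$, then $m\ge\beta^2M_1$.*

**Remark 1.** The number $\beta$ does not change when blocks are multiplied by nonzero scalars, and $\beta\ge(1-\delta_K)/(1+\delta_1)$. For example, success of BOMP together with $\delta_K\le1/2$ forces $m\ge D/18$.

*Proof.* Let $w_i=\|\Phi[i]\|$ and $\tau>1/K$. For a column $\phi$ of $\Phi[j]$, choose $T$ with $j\notin T$ and $|T|\le K$ to minimize
$$\|(I-P_T)\phi\|^2+\tau^2\sum_{i\in T}w_i^2.$$
Put $z=\Phi_T^\dagger\phi$ and $r=(I-P_T)\phi$. We use the familiar optimality conditions for $\ell_0$-penalized least squares (cf. [2]).

Removing $i\in T$ increases the first term by at most $w_i^2\|z[i]\|^2$. Hence $\|z[i]\|\ge\tau$ for all $i\in T$, and (6) excludes $|T|=K$. Adding an index $i\notin T\cup\{j\}$ is therefore allowed, and it decreases the first term by at least $\|\Phi[i]'r\|^2/w_i^2$. Since $\Phi_T'r=0$, we conclude that
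$$\|\Phi[i]'r\|\le\tau w_i^2\quad(i\ne j),\qquad\|\Phi[j]'r\|\le w_j^2,\qquad\langle\phi,r\rangle\ge\beta w_j^2.$$

Let $R[j]$ have these residuals as its columns, and define
$$B[i,j]=(d_i/d_j)^{1/4}\,w_i^{-2}\,\Phi[i]'R[j].$$
Then $B$ has rank at most $m$. Its blocks satisfy $\operatorname{tr}B[j,j]\ge\beta d_j$, $\|B[j,j]\|_F^2\le d_j$, and $\|B[i,j]\|_F^2\le\tau^2\sqrt{d_id_j}$ for $i\ne j$. Thus $\operatorname{tr}\widehat B\ge\beta M_1$ and $\|\widehat B\|_F^2\le(K\tau)^2M_1$. Apply (10) and let $\tau\downarrow1/K$. □

## 4. Sharpness of the lower bounds.

One construction serves both kernels. The following lemma does not require $K<l$.

**Lemma 4.1.** *Let $\kappa$ be either kernel, and let $M$ be given by (3). For every $\eta>0$ there is a constant $C$ with the following property. If $K\ge C$, $l\ge2$ and $d_l\ge C\log l$, then there are a number $s>0$ and a matrix $U$ with at most $(1+\eta)M$ rows such that*
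$$\|U_T'U_T-I\|\le\eta,\qquad\|W_T^{-1}U_T'U_TW_T-I\|\le\eta,\tag{11}$$
$$\sum_{i\in T}\frac{\tilde d_j}{\kappa(\tilde d_i,\tilde d_j)}\|U[i]'U[j]u\|^2\le\frac{1+\eta}K\tag{12}$$
*for all $|T|\le K$, $j\notin T$ and unit vectors $u$. Here $\tilde d_i=\max(d_i,s)$, and $W_T$ multiplies block $i$ by $\tilde d_i^{1/4}$.*

*Proof.* Fix a small $\eta$, and consider any sequence of instances with $K\to\infty$ and $d_l/\log l\to\infty$. It suffices to prove the conclusion along a subsequence, with $O(\eta)$ in place of $\eta$. The constants in $O(\eta)$ are absolute. Other constants may depend on $\eta$ and on the subsequence.

To *isolate* a block means to give it orthonormal columns in rows used by no other block. Isolated blocks contribute nothing to the left sides of (11) and (12).

*Step 1: reduction to finitely many lengths.* Put $d=M/K^2$, and let $g$ attain (8), so that $\|g\|^2\le d$. Isolate all blocks with $d_i>d/\eta^2$. For these blocks $\langle g,f_{d_i}\rangle\le\eta d_i$. They therefore use at most $(1-\eta)^{-2}S$ rows, where $S$ is their contribution to the sum in (8).

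If no block remains, we are done. Otherwise $d\ge\eta^2d_l$, so $d/\log l\to\infty$. Round each remaining length up to the next number of the form $\lceil\eta^2(1+\eta)^cd\rceil$, $c=0,1,\dots$, and let $s=\lceil\eta^2d\rceil$. Only boundedly many lengths occur, and each rounded length is at most $(1+2\eta)\tilde d_i$. It is enough to treat the rounded lengths and delete the surplus columns at the end.

Test (8) for the rounded blocks with $(1+2\eta)g+f_s$. The blocks of length $s$ contribute zero. Every other term of the sum grows by a factor of at most $(1+2\eta)^2$, and the first term grows by $O(\eta)M$. So the value (3) of the rounded blocks is at most $M-S+O(\eta)M$.

The blocks of one length form a *class*. Pass to a subsequence along which the size of each class, divided by $K^2$, has a limit.

* If the limit is zero, isolate the blocks of the class. This costs $o(M)$ rows.
* If the limit is finite and positive, regard the class as one *group*.
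* If the limit is infinite, divide the class into groups of $\lceil K^2/\eta\rceil$ blocks, completing the last group with dummy blocks.

We may assume that some group remains. Keep one group from each remaining class, say $l_c$ blocks of length $\bar d_c$ for $c=1,\dots,h$. Then
$$l_c/K^2\to a_c\in(0,\infty),\qquad\bar d_c/d\to s_c,\qquad0<s_1<\dots<s_h.$$
Put $n_c=l_c\bar d_c$. By (8), the value $\bar M$ of this reduced family is also at most $M-S+O(\eta)M$.

*Step 2: one matrix for each class.* By (7), the maximizer for the reduced family is constant on classes. Along a subsequence it converges to a vector $p$ with
$$p_c=(1-y_c/s_c)_+,\qquad y_c=\sum_ba_bp_b\kappa(s_b,s_c),\qquad\bar M/M\to\sum_ca_cs_cp_c.$$
These equations imply $p\ne0$, hence $y_c>0$ and $p_c<1$. Since $\kappa(s,t)/s$ is nonincreasing in $s$, they also imply $p_h>0$.

Write $\kappa(s_b,s_c)=\sum_kf_b^kf_c^k$. For $\kappa_1$ we use the single term $f_c^1=\sqrt{s_c}$. For $\kappa_0$ we use $f_c^k=\sqrt{s_k-s_{k-1}}\,\mathbf 1_{k\le c}$, where $s_0=0$. Define
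$$g_k=\sum_ca_cp_cf_c^k,\qquad\xi_c=\frac{s_c(1-p_c)}{y_c},\qquad V_k=g_k\sum_ca_cp_c\xi_cf_c^k.$$
Then $g_k>0$ and $y_c=\sum_kg_kf_c^k$. Also $\xi_c\le1$, with equality when $p_c>0$, so $V_k=g_k^2$.

Replace the zero entries of $p$ by a small positive number, and recompute $y_c,g_k,\xi_c,V_k$. By continuity we can ensure that $\sum a_cs_cp_c$ grows by at most $\eta$, and that
$$\xi_b\xi_cg_k^2/V_k\le1+\eta\quad\text{for all }b,c,k.$$

Let $\mu_c^k=a_cs_cg_kf_c^k/y_c$, so that $\sum_k\mu_c^k=a_cs_c$. Divide the $n_c$ coordinates of class $c$ into layers of sizes $\mu_c^kM+o(M)$. Apply Lemma 2.3 in each layer $k$, with $\nu=M$ and the same numbers $p_c$. In that layer, $v_c=a_cp_c\xi_cg_kf_c^k$ and $V=V_k$. The direct sum $\Pi$ of the resulting projections satisfies $\operatorname{tr}\Pi_{cc}=(p_c+o(1))n_c$ and
$$\frac{\|\Pi_{bc}-\mathbf 1_{b=c}\,p_cI\|_F^2}{p_bp_cM}\ \longrightarrow\ a_ba_c\sum_k\frac{\xi_b\xi_cg_k^2}{V_k}f_b^kf_c^k\le(1+\eta)a_ba_c\kappa(s_b,s_c).$$

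Write $\Pi=F'F$, where $F=[F_1,\dots,F_h]$ has orthonormal rows, and put $A_c=(n_c/\operatorname{tr}\Pi_{cc})^{1/2}F_c$. The number of rows is $\operatorname{tr}\Pi\le\bar M+2\eta M$. Together with the isolated blocks, we have used $(1+O(\eta))M$ rows.

Give every group $\alpha$ the matrix $A_\alpha$ of its class, and define $l_\alpha,\bar d_\alpha,n_\alpha$ likewise. With $H_{\alpha\gamma}=A_\alpha'A_\gamma-\mathbf 1_{\alpha=\gamma}I$, we have
$$\|A_\alpha\|=O(1),\qquad\|A_\alpha\|_F^2=n_\alpha,\qquad\|H_{\alpha\gamma}\|_F^2\le(1+3\eta)\frac{l_\alpha l_\gamma\kappa(\bar d_\alpha,\bar d_\gamma)}{K^2}.\tag{13}$$
For two different groups of one class $c$, the last bound holds because $\|A_c'A_c\|_F^2=\|A_c'A_c-I\|_F^2+n_c$ and $n_c\le\eta l_c^2\bar d_c/K^2$.

*Step 3: random rotations.* Take independent Haar distributed orthogonal matrices $Q_\alpha$, and cut $A_\alpha Q_\alpha$ into the blocks $U[i]$ of group $\alpha$. There are at most $2l$ blocks, their lengths are of order $d$, and $n_\alpha\asymp K^2d$.

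We use concentration on products of spheres [9]. A $1$-Lipschitz function of independent uniform unit vectors, each of dimension at least $n$, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.

Fix a block $K$-sparse unit vector $x$, with part $x_\alpha$ in group $\alpha$. Then $Ux=\sum_\alpha\|x_\alpha\|A_\alpha z_\alpha$, where the $z_\alpha$ are independent uniform unit vectors. By (13), $\|Ux\|$ is an $O(1)$-Lipschitz function of these vectors, and $\mathbb E\|Ux\|^2=1$. Any fixed deviation from $1$ thus has probability at most $2e^{-cK^2d}$. The union of $\frac14$-nets over all supports has $e^{O(Kd)}$ points. Hence $\delta_K(U)\to0$ in probability. The blocks that are not isolated have weights with bounded ratios, so both parts of (11) follow.

For (12), fix a block $j$ in group $\gamma$, a set $T$, and a unit vector $u$ in block $j$, regarded as a vector of $\mathbb R^{n_\gamma}$. Put $z=Q_\gamma u$ and $v_\alpha=H_{\alpha\gamma}z$. For $i\ne j$ in group $\alpha$,
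$$U[i]'U[j]u=(Q_\alpha'v_\alpha)[i].$$
We have $\mathbb E\|v_\alpha\|^2=\|H_{\alpha\gamma}\|_F^2/n_\gamma$. So (13) and concentration show that, except with probability $e^{-cK^2d}$,
$$\|v_\alpha\|^2\le(1+4\eta)\frac{l_\alpha\kappa(\bar d_\alpha,\bar d_\gamma)}{K^2\bar d_\gamma}\quad\text{for all }\alpha.$$

Condition on such a $z$. For $\alpha\ne\gamma$, we have $Q_\alpha'v_\alpha=\|v_\alpha\|\omega_\alpha$, with $\omega_\alpha$ a uniform unit vector. The component of $Q_\gamma'v_\gamma$ orthogonal to $u$ has length at most $\|v_\gamma\|$ and a uniform direction $\omega_\gamma$ in $u^\perp$. These directions are independent. Let $n_\alpha^*\in\{n_\alpha,n_\alpha-1\}$ be the dimensions of their spaces, and let $\alpha(i)$ be the group of $i$. The left side of (12) is then at most $(1+O(\eta))Y/K^2$, where
$$Y=\sum_{i\in T}\frac{n^*_{\alpha(i)}}{\bar d_{\alpha(i)}}\|\omega_{\alpha(i)}[i]\|^2.$$

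Realize the $\omega_\alpha$ as directions of standard Gaussian vectors. Then $Y$ is a conditional expectation of a sum of at most $K$ independent variables $\chi^2_k/k$, each with $k\ge s$. By Jensen's inequality, $\mathbb Ee^{tY}\le(1-2t/s)^{-Ks/2}$ for $0<t<s/2$. Consequently
$$\mathbb P\{Y>(1+\eta)K\}\le\exp\Big(-\frac{Ks}2\big(\eta-\log(1+\eta)\big)\Big)\le e^{-cKd}.$$
The number of choices of $j$, $T$ and a point $u$ in an $\eta$-net is $e^{O(K\log l+d)}=e^{o(Kd)}$. Passing from the net to the sphere costs a factor $(1-\eta)^{-2}$. Thus (12), with $O(\eta)$ in place of $\eta$, holds with probability tending to one. □

### 4.1. Matrices with asymptotically optimal numbers of rows.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold whenever $K\ge C$ and $d_l\ge C\log l$.*

1. *Some matrix with at most $(1+\varepsilon)M_0$ rows satisfies (1) and has $\delta_{K+1}\le\varepsilon$.*
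2. *There are a number $s>0$ and a matrix $U$, with at most $(1+\varepsilon)M_1$ rows and $\delta_{K+1}(U)\le\varepsilon$, such that BOMP succeeds on the matrix with blocks*
$$\Phi[i]=\max(d_i,s)^{1/4}\,U[i].$$

**Remark 2.** Part 1 matches Theorems 3.1 and 3.2. In part 2, orthonormalizing the blocks gives a block RIC of order $K+1$ at most $2\varepsilon/(1-\varepsilon)$, and $\beta\ge(1-\varepsilon)/(1+\varepsilon)$. So part 2 matches Theorems 3.3 and 3.4.

*Proof.* Apply Lemma 4.1 with $\bar K=\lceil(1+\varepsilon/4)K\rceil$ in place of $K$, and with $\eta$ small in terms of $\varepsilon$. Since $M=\max_{p\ge0,\,p\ne0}(\sum p_id_i)^2/E(p)$, this change multiplies $M$ by at most $(\bar K/K)^2$. The bounds on the number of rows and on $\delta_{K+1}$ follow.

For $\kappa_0$, the coefficients in (12) are at least one. Hence
$$\delta_K+\sqrt K\theta_{K,1}\le\eta+\sqrt{(1+\eta)K/\bar K}<1.$$

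For $\kappa_1$, put $w_i=\tilde d_i^{1/4}$. The coefficients in (12) are $w_j^2/w_i^2$, and
$$\Phi_T^\dagger\Phi[j]u=(W_T^{-1}U_T'U_TW_T)^{-1}\,w_jW_T^{-1}U_T'U[j]u.$$
For $|T|\le K$, the Cauchy–Schwarz inequality, (11) and (12) give
$$\|\Phi_T^\dagger\Phi[j]u\|_{2,1}\le\frac{\sqrt{(1+\eta)K/\bar K}}{1-\eta}<1.$$
Lemma 2.1 completes the proof. □

### 4.2. The largest gain from rescaling the blocks.

**Theorem 4.3.** *For all $K$ and all block lengths,*
$$M_0\le\rho M_1,\qquad\rho=\big(1-\tfrac12e^{-3/2}\big)^{-2}.$$
*The constant cannot be decreased, even for instances with $K\to\infty$ and $d_l/\log l\to\infty$.*

**Remark 3.** For $l$ blocks of length $d$, we have $M_0=M_1=dK^2l/(K^2+l)$. Two lengths already produce most of the gap. Take $K^2/4$ blocks of length $9d$, and let the number of blocks of length $d$ tend to infinity. Then (8) gives $M_1\to2K^2d$ and $M_0\to\frac{27}{11}K^2d$, a ratio of $1.227\ldots$.

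*Proof.* Put $\gamma=\sqrt\rho$, so that $\gamma-1=\frac\gamma2e^{-3/2}$. Define the nonincreasing function
$$g(t)=\begin{cases}1,&0\le t\le1,\\ \frac\gamma2\big(t^{-1/2}-e^{-3/2}\big),&1<t\le e^3,\\0,&t>e^3,\end{cases}$$
and let $y(s)=\int_0^sg$. Direct integration gives
$$\|g\|^2=1+\frac{\gamma^2}4\big(4e^{-3/2}-e^{-3}\big)=\rho,\qquad0\le s-y(s)\le\gamma(s-\sqrt s)_+.\tag{14}$$
The last inequality is an equality for $s\le e^3$.

Formulas (3) and (8) make sense for positive real lengths, and $M_0,M_1$ are homogeneous of degree one in the lengths. The minimizer $\lambda$ in (4) is positive, so we may rescale to $\lambda=1$. Testing (8) with $g$ gives
$$M_0\le\rho K^2+\rho\sum_i(\sqrt{d_i}-1)_+^2=\rho M_1.$$

For sharpness, put $p(s)=\gamma(1-s^{-1/2})$. Let $\mu$ be a probability measure on finitely many rational points of $(1,e^3]$. For each such point $s$, take $\lfloor K^2\mu(\{s\})/p(s)\rfloor$ blocks of length $sd$, where $d$ makes all lengths integers and $d/\log K\to\infty$. Test (3) with the weights $p(s)$, and (4) with $\lambda=\sqrt d$. As $K\to\infty$,
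$$\frac{M_0}{K^2d}\ge\int\big(2s-sp(s)\big)\,d\mu-\iint\min(s,t)\,d\mu\,d\mu-o(1),$$
$$\frac{M_1}{K^2d}\le1+\frac1\rho\int sp(s)\,d\mu.$$

The integrands are continuous. We may therefore let $\mu$ tend weakly to the probability measure $\mu_*$ on $[1,e^3]$ defined by $\mu_*([t,\infty))=g(t)$. For this measure,
$$\int\min(s,t)\,d\mu_*(t)=y(s),\qquad\int y\,d\mu_*=\|g\|^2=\rho.$$
Put $J=\int s\,d\mu_*$. By (14), $sp(s)=s-y(s)$ on $[1,e^3]$, so $\int sp\,d\mu_*=J-\rho$. The two bounds therefore tend to $J$ and $J/\rho$, respectively. □

## 5. Discussion.

For equal lengths, Theorem 3.1 is essentially the block Welch bound. Calderbank, Thompson and Xie [3] studied that bound, and showed that random subspaces of equal dimension attain its order. Sorting the Gram entries before applying the Welch bound is a familiar device in the scalar case; see, for example, [8, Section 2.3]. For subspaces of unequal dimensions, Casazza and Fickus [4] found that minimizers of the fusion frame potential keep the largest subspaces orthogonal to the rest. Step 1 of Lemma 4.1 has the same feature. Their potential is a single sum over all pairs, whereas BOMP imposes a constraint at every block.

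Results for equal lengths do not determine even the order of magnitude in (5). For example, let $l=K^2$ and $d_i=\lceil d_1/i\rceil$, with $d_1\ge K^3$. Then $D\asymp d_1\log K$. Cutting a subfamily to a common length gives a lower bound of order $d_1$ only, while padding to a common length costs order $K^2d_1$. Bounds stated in terms of the largest length, such as those in [7], do not see this dependence.

Rauhut [11] showed that OMP does not recover sparse trigonometric polynomials uniformly from nearly linearly many random samples. Theorems 3.2–3.4 involve no random model, and Theorem 4.2 attains their leading constants for long blocks. The weights in Theorem 4.2 favor long blocks. This is opposite to the usual normalization of the group lasso [17], which divides a block correlation by $\sqrt{d_i}$. For BOMMP, Theorem 3.1 shows that condition (2) with $N=o(K)$ never permits asymptotically fewer rows than $M_0$.

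Three restrictions remain. The constructions require large $K$ and $d_l\ge C\log l$. For BOMMP, we bound the cost of condition (2), not that of the algorithm itself. Finally, our lower bounds for BOMP deteriorate when the ranges of $K+1$ blocks can be far from orthogonal, and we do not know whether such matrices can succeed with asymptotically fewer than $M_1$ rows.
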